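\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}_{n_0}}

\title{Order and Chaos by Convexity: A Short Proof for the Deep NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jacot, Gabriel, Ged and Hongler on the Neural Tangent Kernel (NTK) at large depth: the normalized NTK tends to a constant in the regime of \emph{order} and to a Kronecker delta in the regime of \emph{chaos}. We treat the activation kernel and the NTK as one point of the plane and confine this point to convex sets. In the chaotic regime, one tangent-line inequality gives the optimal exponential rate, with no information on the limit of the activation kernel. In the ordered regime, a one-step identity suffices, also for the ReLU. Since convex sets are closed under averaging, the theorem for deconvolutional networks, including its checkerboard bounds, follows with no further estimate.
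\end{abstract}

\section{Introduction}

Gradient descent on a very wide network is governed by the Neural Tangent Kernel (NTK) \cite{JGH}, and the effect of depth on this kernel depends on one number $r$. Jacot, Gabriel, Ged and Hongler \cite{JGGH} showed that at depth $L$ the normalized NTK is within $O(Lr^L)$ of the constant $1$ if $r<1$, and is exponentially small off the diagonal if $r>1$. They proved versions for Fully-Connected Neural Networks (FC-NNs) and for deconvolutional networks (DC-NNs). The corresponding transition for the activation kernel was found earlier \cite{Poole,DFS}.

The proofs known to us first analyze the activation kernel and then carry the result over to the NTK. In \cite{JGGH}, one classifies the fixed points of the correlation map, derives bounds on the activation kernel, and inserts them into an expansion of the NTK as a sum of products. The estimates are then redone for DC-NNs. Hayou, Doucet and Rousseau \cite{HDR} combine convergence rates for the activation kernel with a lemma on perturbed linear recursions; for convolutional networks they assume that the first-layer covariance does not depend on the positions. Xiao, Pennington and Schoenholz \cite{XPS} obtain the scales $Lr^L$ and $r^{-L}$ by linearizing at the fixed points. Agarwal, Awasthi and Kale \cite{AAK} bound the off-diagonal NTK for centered nonlinearities without bias, starting from a two-stage decay estimate for the correlations.

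We share with \cite{DFS,JGGH} the use of Hermite expansions. These show that the correlation map is the generating function of a branching process, a viewpoint developed by Liang and Tran-Bach \cite{LT}.

\subsection{Our Contributions}

For chaos, we bound the activation kernel $\Sigma$ and the NTK $\Theta$ together: an inequality $|\Sigma|+\eta|\Theta|\le\lambda$ passes from each layer to the next. This replaces both the fixed-point analysis and the product expansion. It gives the rate $r^{-L}$, where the theorem of \cite{JGGH} has $h^L$ for some $h<1$. The rate itself is not new \cite{HDR,XPS}, but we have not seen this argument for it.

For order, we use the error recursion that also underlies the earlier work. The simplification here is more modest: we check the final bound across a single layer, so no nested sums arise.

Both induction hypotheses describe convex sets. We use this to deduce the DC-NN theorem directly from the FC-NN proof.

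Finally, the ordered bound in \cite{JGGH} tacitly uses that the second derivative of the nonlinearity is square integrable. We make this hypothesis explicit and show that the bound fails whenever the hypothesis does.

\section{Fully-Connected Neural Networks}

An FC-NN of depth $L$ and widths $n_0,\dots,n_L$ sends $\alpha^{(0)}=x$ to $\tilde\alpha^{(L)}$, where
\[
\tilde\alpha^{(\ell+1)}=\sqrt{\frac{1-\beta^2}{n_\ell}}\,W^{(\ell)}\alpha^{(\ell)}+\beta b^{(\ell)},\qquad \alpha^{(\ell+1)}=\sigma(\tilde\alpha^{(\ell+1)}).
\]
The parameters start as independent standard Gaussians. The NTK is the inner product of the parameter gradients of an output at two inputs. Inputs lie on $\Sph=\{x\in\R^{n_0}:\|x\|^2=n_0\}$.

Let $Z\sim\mathcal N(0,1)$. Throughout, $\sigma$ is locally absolutely continuous and \emph{standardized}, meaning $\E[\sigma(Z)^2]=1$. We also assume $\E[\dot\sigma(Z)^2]<\infty$, without which the limiting NTK is infinite on the diagonal. We take $0\le\beta<1$ and $\sigma$ nonconstant; if $\beta=1$ or $\sigma$ is constant, the limiting NTK equals $1$ for all $L\ge2$.

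\subsection{Infinite-Width Limit}

Write $R_g(u)=\E[g(X)g(Y)]$ for a standard Gaussian pair $(X,Y)$ of correlation $u$, and put
\[
\varphi(u)=\beta^2+(1-\beta^2)R_\sigma(u),\qquad \rho(x,y)=\beta^2+(1-\beta^2)\frac{x^Ty}{n_0}.
\]
The limiting activation kernel and NTK at $(x,y)$ are given by $\Sigma^{(1)}=\Theta^{(1)}=\rho(x,y)$ and
\begin{equation}\label{eq:rec}
\Sigma^{(\ell+1)}=\varphi(\Sigma^{(\ell)}),\qquad
\Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+(1-\beta^2)R_{\dot\sigma}(\Sigma^{(\ell)})\,\Theta^{(\ell)};
\end{equation}
see \cite[Theorem 1]{JGH}. The large-depth theorems concern only these limiting kernels, so we take \eqref{eq:rec} as their definition.

\section{Large Depth Limit}

The \emph{characteristic value} and the \emph{normalized NTK} are
\[
r=(1-\beta^2)\E[\dot\sigma(Z)^2]>0,\qquad
\vartheta^{(L)}(x,y)=\frac{\Theta^{(L)}(x,y)}{\sqrt{\Theta^{(L)}(x,x)\Theta^{(L)}(y,y)}}.
\]

\subsection{Order and Chaos}

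The following is the main theorem of \cite{JGGH} (Theorem 3 there), with the explicit value $h=1/r$ in the chaotic case. The proof is in Appendix \ref{app:fc}.

\begin{thm}\label{thm:fc}
Let $x,y\in\Sph$.

\textbf{Order:} Suppose that $r<1$ and that $\sigma$ is twice differentiable with $\E[\ddot\sigma(Z)^2]<\infty$. There is a constant $C_1=C_1(\sigma,\beta)$ such that for all $L\ge1$,
\[
1-C_1Lr^L\le\vartheta^{(L)}(x,y)\le1.
\]

\textbf{Chaos:} Suppose that $r>1$ and $x\ne\pm y$. There is a constant $C_2=C_2(\sigma,\beta,x,y)$ such that for all $L\ge1$,
\[
|\vartheta^{(L)}(x,y)|\le C_2r^{-L}.
\]
\end{thm}

\begin{rem}
The condition $\E[\ddot\sigma(Z)^2]<\infty$ does not appear in the statement in \cite{JGGH}, but the proof there needs it, through a Lipschitz bound on $R_{\dot\sigma}$. Appendix \ref{app:nec} shows that it is necessary.

The chaotic case needs no second derivative. Its rate cannot be improved when $\beta>0$: if $x^Ty\ge0$, all terms in \eqref{eq:rec} are nonnegative, so $\Theta^{(L)}(x,y)\ge\beta^2$, whereas $\Theta^{(L)}(x,x)\le r^L/(r-1)$.
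\end{rem}

Changing one estimate in the ordered case gives Theorem 4 of \cite{JGGH}.

\begin{thm}\label{thm:relu}
Let $\sigma(z)=\sqrt2\max(z,0)$ and $\beta>0$, so that $r=1-\beta^2<1$. There is $C=C(\beta)$ such that $1-Cr^{L/2}\le\vartheta^{(L)}(x,y)\le1$ for all $x,y\in\Sph$ and $L\ge1$.
\end{thm}

\subsection{The NTK as a Response to Gain}

The chaotic argument has the following motivation. Give every layer a gain $1+\eta$, that is, iterate $u\mapsto(1+\eta)\varphi(u)$ starting from $(1+\eta)\rho(x,y)$. To first order in $\eta$, the value at layer $\ell$ is $\Sigma^{(\ell)}+\eta\Theta^{(\ell)}$. If $r>1$, then $\varphi(\lambda)<\lambda$ for $\lambda$ slightly below $1$, and this strict inequality survives a small gain. The perturbed iteration therefore never crosses $\lambda$. By convexity, neither does its first-order approximation.

The perturbed iteration is classical in branching processes, where it generates the total progeny \cite[Chapter I]{Harris}. The proof uses no result from that theory.

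\section{Deconvolutional Networks}

Consider the borderless DC-NN of \cite{JGGH}, with positions in $\Z^d$, stride $s\in\{2,3,\dots\}^d$ and window $w\in\{1,2,\dots\}^d$. Products, powers and divisibility of vectors are taken coordinatewise. A position $p$ is fed by its \emph{parents} in the preceding layer,
\[
P(p)=\prod_{i=1}^d\{\lfloor p_i/s_i\rfloor+1,\dots,\lfloor p_i/s_i\rfloor+w_i\},
\]
and $|P(p)|n_\ell$ replaces $n_\ell$ in the scaling of the weights. The connections $q\to p$ and $q+k\to p+sk$ share their weights for all $k\in\Z^d$, and all positions of a layer share the bias. The \emph{ancestors} of an output position are the input positions reached by taking parents $L$ times. An input is a family $x=(x_q)_{q\in\Z^d}$ with $x_q\in\Sph$.

\subsection{Neural Tangent Kernel}

Let $T$ denote the map $(\Sigma^{(\ell)},\Theta^{(\ell)})\mapsto(\Sigma^{(\ell+1)},\Theta^{(\ell+1)})$ of \eqref{eq:rec}. Fix two inputs $x,y$, and write $K^{(\ell)}_{p,p'}=(\Sigma^{(\ell,pp')}(x,y),\Theta^{(\ell,pp')}(x,y))$ for the pair of limiting kernels. We again take their recursion \cite[Appendix F]{JGGH} as the definition. If $s\nmid p'-p$, then $K^{(\ell)}_{p,p'}=(\beta^2,\beta^2)$. If $p'=p+sk$, then
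\begin{equation}\label{eq:dc}
K^{(1)}_{p,p'}=\frac1{|P(p)|}\sum_{q\in P(p)}\rho(x_q,y_{q+k})\,(1,1),\qquad
K^{(\ell+1)}_{p,p'}=\frac1{|P(p)|}\sum_{q\in P(p)}T\big(K^{(\ell)}_{q,q+k}\big).
\end{equation}
The normalized NTK $\vartheta^{(L,pp')}(x,y)$ is $\Theta^{(L,pp')}(x,y)$ divided by $\sqrt{\Theta^{(L,pp)}(x,x)\Theta^{(L,p'p')}(y,y)}$.

\subsection{Bulk Order and Chaos}

Let $v_s(n)=\sup\{j\ge0:s^j\mid n\}$, so that $v_s(0)=\infty$. The next result contains Theorem 9 of \cite{JGGH}, with the same integrability condition as above. It is proved in Appendix \ref{app:dc}.

\begin{thm}\label{thm:dc}
Let $L\ge1$, $p,p'\in\Z^d$ and $v=\min(v_s(p'-p),L-1)$.

\textbf{Order:} Suppose that $r<1$ and that $\sigma$ is twice differentiable with $\E[\ddot\sigma(Z)^2]<\infty$. There is $C_1=C_1(\sigma,\beta)$ such that
\[
\frac{1-r^{v+1}}{1-r^L}-C_1(v+1)r^v\le\vartheta^{(L,pp')}(x,y)\le\frac{1-r^{v+1}}{1-r^L}.
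\]

\textbf{Chaos:} Suppose that $r>1$ and fix $c\in[0,1)$. Assume either that $v_s(p'-p)<L$, or that $p'=p+s^Lk$ and $|x_q^Ty_{q+k}|\le cn_0$ for every ancestor $q$ of $p$. There are $C_2$ and $h<1$, depending only on $\sigma,\beta,c$, such that
\[
|\vartheta^{(L,pp')}(x,y)|\le\min\big(C_2r^{-L},\,2h^L\big).
\]
\end{thm}

The bound $2h^L$ is included because the prefactor in \cite{JGGH} is independent of $c$. The proof also explains the checkerboard term $1-r^{v+1}$: the kernel at $(p,p')$ has passed through $T$ only $v$ times, so it obeys the estimates of an FC-NN of depth $v+1$.

\section{Conclusion}

The large-depth bounds of \cite{JGGH} follow from the action of one planar map on convex sets. The map preserves a diamond in the chaotic regime and carries a sequence of shrinking rectangles into one another in the ordered regime. A deconvolutional layer adds only an average, which leaves these sets invariant.

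\section*{Broader Impact}

This note simplifies a mathematical proof, and we foresee no societal consequences.

\appendix

\section{FC-NN Order and Chaos}\label{app:fc}

The only analytic input is the following standard fact (compare \cite{DFS}). We include its proof.

\begin{lem}\label{lem:hermite}
On $[-1,1]$, $\varphi$ is a power series with nonnegative coefficients, and $\varphi'=(1-\beta^2)R_{\dot\sigma}$. In particular $\varphi(1)=1$ and $\varphi'(1)=r$. If $\sigma$ is twice differentiable with $\E[\ddot\sigma(Z)^2]<\infty$, then $\varphi''(1)<\infty$.
\end{lem}

\begin{proof}
Let $\gamma$ be the standard Gaussian density. The Hermite polynomials $\psi_k=(-1)^k\gamma^{(k)}/(\sqrt{k!}\,\gamma)$ form an orthonormal basis of $L^2(\gamma)$, and $\E[\psi_j(X)\psi_k(Y)]=\delta_{jk}u^k$ at correlation $u$ \cite[Section 11.2]{OD}. Hence $R_g(u)=\sum_k\langle g,\psi_k\rangle^2u^k$ for $g\in L^2(\gamma)$.

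Suppose that $g$ is also locally absolutely continuous with $\dot g\in L^2(\gamma)$. Then $g\psi_k\gamma$ and its derivative are integrable, so the derivative has integral zero. This says $\langle\dot g,\psi_k\rangle=\sqrt{k+1}\,\langle g,\psi_{k+1}\rangle$, and therefore $R_{\dot g}=R_g'$. Apply this to $g=\sigma$, and for the last claim to $g=\dot\sigma$. The latter is allowed because an everywhere differentiable function with locally integrable derivative is locally absolutely continuous \cite[Theorem 7.21]{Rudin}.
\end{proof}

Thus $\varphi$ is increasing and convex on $[0,1]$, and $|\varphi^{(j)}(u)|\le\varphi^{(j)}(|u|)\le\varphi^{(j)}(1)$. One layer acts on $(\Sigma,\Theta)$ by
\[
T(u,\theta)=(u_+,\theta_+),\qquad u_+=\varphi(u),\qquad\theta_+=\varphi(u)+\varphi'(u)\theta.
\]
Put $H_n=1+r+\dots+r^{n-1}$ and $B_n=[-1,1]\times[-H_n,H_n]$. Since $H_{n+1}=1+rH_n$, we have $T(B_n)\subset B_{n+1}$ and $T(1,H_n)=(1,H_{n+1})$. Consequently $\Theta^{(L)}(x,x)=H_L$ and $\vartheta^{(L)}=\Theta^{(L)}/H_L\in[-1,1]$.

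\begin{proof}[Proof of Theorem \ref{thm:fc}]
\textbf{Chaos.} Let $\rho_0=|\rho(x,y)|<1$. As $\varphi(1)=1$ and $\varphi'(1)>1$, there is $\lambda\in(\rho_0,1)$ with $\varphi(\lambda)<\lambda$. Choose $\eta>0$ with $(1+\eta)\max(\rho_0,\varphi(\lambda))\le\lambda$. The diamond
\[
D=\{(u,\theta):|u|+\eta|\theta|\le\lambda\}
\]
contains $(\rho,\rho)$ whenever $|\rho|\le\rho_0$. It is invariant under $T$: since $\varphi$ lies above its tangents on $[0,1]$, every $(u,\theta)\in D$ satisfies
\[
|u_+|+\eta|\theta_+|
\le(1+\eta)\big[\varphi(|u|)+\varphi'(|u|)\,\eta|\theta|\big]
\le(1+\eta)\,\varphi\big(|u|+\eta|\theta|\big)
\le(1+\eta)\varphi(\lambda)\le\lambda.
\]
Hence $|\Theta^{(L)}|\le1/\eta$ for all $L$. Dividing by $H_L\ge r^{L-1}$ gives the claim, with $C_2=r/\eta$.

\textbf{Order.} Let $m=\varphi''(1)$ and $A=2+\frac{2m}{r(1-r)}$. Consider the rectangles
\[
Q_n=\{(u,\theta)\in B_n:\ 1-u\le2r^{n-1},\ \ H_n-\theta\le Anr^{n-1}\},
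\]
and note that $Q_1=B_1$. Let $(u,\theta)\in Q_n$. The mean value theorem gives $1-u_+\le2r^n$ and $|r-\varphi'(u)|\le2mr^{n-1}$. As $|\theta|\le1/(1-r)$,
\begin{align}
H_{n+1}-\theta_+&=r(H_n-\theta)+(1-u_+)+(r-\varphi'(u))\,\theta\label{eq:step}\\
&\le Anr^n+2r^n+\frac{2mr^{n-1}}{1-r}=A(n+1)r^n.\notag
\end{align}
So $T(Q_n)\subset Q_{n+1}$, and $0\le H_L-\Theta^{(L)}\le ALr^{L-1}$. Dividing by $H_L\ge1$ gives the claim, with $C_1=A/r$.
\end{proof}

\subsection{ReLU FC-NN}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
For $u=\cos t$ with $t\in[0,\pi]$, we have $R_{\dot\sigma}(u)=2\,\mathbb P(X>0,Y>0)=1-t/\pi$. Hence
\[
0\le r-\varphi'(u)=rt/\pi\le r\sin(t/2)=r\sqrt{(1-u)/2}.
\]
In the definition of $Q_n$, replace $Anr^{n-1}$ by $A'r^{(n-1)/2}$, where $A'=(2+\frac1{1-r})/(1-\sqrt r)$. We still have $Q_1=B_1$, and for $(u,\theta)\in Q_n$ the identity \eqref{eq:step} gives
\[
H_{n+1}-\theta_+\le A'r^{(n+1)/2}+2r^n+\frac{r^{(n+1)/2}}{1-r}
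\le\Big(A'\sqrt r+2+\frac1{1-r}\Big)r^{n/2}=A'r^{n/2}.
\]
Again $T(Q_n)\subset Q_{n+1}$, and the claim holds with $C=A'/\sqrt r$.
\end{proof}

\section{DC-NN Order and Chaos}\label{app:dc}

Fix $x$ and $y$. To a triple $(L,p,p')$ we attach the index $v=\min(v_s(p'-p),L-1)$ and a set of \emph{initial values}. If $v_s(p'-p)<L$, the only initial value is $\beta^2$. If $p'=p+s^Lk$, the initial values are the numbers $\rho(x_q,y_{q+k})$, for $q$ an ancestor of $p$.

\begin{lem}\label{lem:convex}
Let $E_1,E_2,\ldots\subset[-1,1]\times\R$ be convex sets with $T(E_n)\subset E_{n+1}$. If $(\rho,\rho)\in E_1$ for every initial value $\rho$, then $K^{(L)}_{p,p'}\in E_{v+1}$.
\end{lem}

\begin{proof}
We use induction on $v$. If $v=0$, then $s\nmid p'-p$ or $L=1$, and $K^{(L)}_{p,p'}$ is an average of points $(\rho,\rho)$ with $\rho$ an initial value. If $v\ge1$, write $p'=p+sk$. For $q\in P(p)$, the triple $(L-1,q,q+k)$ has index $v-1$, and its initial values are among those of $(L,p,p')$. By \eqref{eq:dc}, $K^{(L)}_{p,p'}$ is then an average of points of $T(E_v)\subset E_{v+1}$.
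\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dc}]
For $x=y$ and $p=p'$, Lemma \ref{lem:convex} with $E_n=\{(1,H_n)\}$ shows that the normalizing factor is $H_L$. With $E_n=B_n$, the lemma then gives $|\vartheta^{(L,pp')}|\le1$ in general.

\textbf{Order.} Taking $E_n=Q_n$ from the proof of Theorem \ref{thm:fc}, we get
\[
H_{v+1}-A(v+1)r^v\le\Theta^{(L,pp')}(x,y)\le H_{v+1}.
\]
Dividing by $H_L\ge1$ gives the claim, with $C_1=A$.

\textbf{Chaos.} Every initial value has modulus at most $\rho_0=\beta^2+(1-\beta^2)c<1$. Take every $E_n$ to be the diamond $D$ built from this $\rho_0$. Then $|\vartheta^{(L,pp')}|\le C_2r^{-L}$ with $C_2=r/\eta$. For the second bound, choose $\kappa\in(0,1]$ with $C_2^\kappa\le2$ and put $h=r^{-\kappa}$. Then $|\vartheta^{(L,pp')}|\le|\vartheta^{(L,pp')}|^\kappa\le2h^L$.
\end{proof}

\section{Integrability of the Second Derivative}\label{app:nec}

This appendix is not used in the proofs above. It shows that the ordered case of Theorem \ref{thm:fc} covers every twice differentiable nonlinearity for which its conclusion is true.

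\begin{prop}
Suppose that $r<1$ and that $\sigma$ is twice differentiable with $\E[\ddot\sigma(Z)^2]=\infty$. For distinct $x,y\in\Sph$ with $x^Ty\ge0$, the sequence $(1-\vartheta^{(L)}(x,y))/(Lr^L)$ is unbounded.
\end{prop}

\begin{proof}
First, $\varphi''(1)=\infty$. Otherwise $\sum_kk\langle\dot\sigma,\psi_k\rangle^2<\infty$. Since $\psi_k'=\sqrt k\,\psi_{k-1}$, the Hermite partial sums of $\dot\sigma$ would converge in $L^2(\gamma)$ together with their derivatives. Then $\dot\sigma$ would have a weak derivative in $L^2(\gamma)$, necessarily equal to $\ddot\sigma$ almost everywhere.

Put $e_n=1-\Sigma^{(n)}$, $\delta_n=r-\varphi'(\Sigma^{(n)})\ge0$ and $\Delta_n=H_n-\Theta^{(n)}\ge0$. Since $\varphi$ maps $[0,1)$ into itself, $0<e_n\le1$. Also $e_{n+1}\le re_n$, so $e_n\to0$ and $\delta_n/e_n\to\varphi''(1)=\infty$. For large $n$ we have $\Theta^{(n)}\ge\Sigma^{(n)}\ge1/2$, and the identity \eqref{eq:step} gives
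\begin{equation}\label{eq:lower}
\Delta_{n+1}\ge r\Delta_n+\delta_n/2.
\end{equation}
Suppose that $\Delta_n=O(nr^n)$. Then $\sum_n\delta_n<\infty$ by \eqref{eq:lower}. Convexity gives $e_{n+1}\ge(r-\delta_n)e_n$, so $\liminf e_n/r^n>0$, and hence $\delta_n/r^n\to\infty$. By \eqref{eq:lower}, the increments of $\Delta_n/r^n$ tend to infinity, which contradicts $\Delta_n/r^n=O(n)$. The claim follows because $H_n$ is bounded.
\end{proof}

Such nonlinearities exist. The standardized multiple of $\sin(e^{z^2/6})$ is smooth, its first derivative lies in $L^2(\gamma)$, and its second derivative does not. It has $r<1$ when $\beta$ is close enough to $1$.

\end{document}
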